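# RANDOM ROUNDING MAKES NETWORKS OF LEARNING AUTOMATA NEARLY GLOBALLY OPTIMAL AT A FIXED STEP SIZE

Claude

*Autonomous unpublished manuscript*

ABSTRACT: *The global convergence of networks of parametrised learning automata rests on a Langevin approximation, in which the step size tends to zero. Here the step size is held fixed and the stationary behaviour is studied as the bound L on the internal state tends to infinity. The update is rounded at random to a lattice, without changing its mean. For every network with reinforcement in [0,1], the law of the joint action then has an explicit limit, which concentrates on the global maxima as the injected noise is reduced. Without rounding, the same limits can lead to a nearly worthless action. An example with three automata, binary reinforcement and uniform noise shows this at every step size.*

## 1 INTRODUCTION:

Phansalkar and Thathachar [PT92, TP95] train a network of Parametrised Learning Automata (PLAs) by adding three terms to the internal state. These are a REINFORCE gradient term [W92], a restoring term that acts beyond a bound $L$, and a random perturbation of strength $\sigma$. As the step size $b$ tends to zero, the state follows a Langevin equation, whose invariant law concentrates on the global maxima as $\sigma\to0$. Any implementation, however, has $b>0$. This paper asks whether the limit $b\to0$ can be dispensed with.

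The answer depends on the precision of the update, and it is the coarser update that succeeds. Limits are taken in the order time $\to\infty$, $L\to\infty$, $\sigma\to0$.

- If the update is rounded at random to a lattice of spacing $\delta$, then after the first two limits a joint action with mean reinforcement $d$ has probability proportional to
$$\Phi(d)=\prod_{z\in\delta\mathbb Z}\Big(1+\frac{\delta\,d}{2\sigma^2\cosh^2(z/2)}\Big).\tag{1.1}$$
The third limit selects the global maxima, with $b$ and $\delta$ fixed (Theorem 3.1).
- For each $0<\varepsilon<1/2$ there is a network in which the unrounded algorithm earns $\varepsilon$ in the limit, although $1-\varepsilon$ is available. This holds for every $b$, with uniform noise and a quadratic penalty that does not overshoot (Theorem 4.1).

The guarantees I know for stochastic gradient Langevin algorithms on multimodal problems need steps that vanish [GM91] or are small in terms of the temperature [RRT17]. Gradient noise is known to alter the selection among optima in the small step limit [AIMM24]. Global convergence at arbitrary step sizes has been proved for a single softmax automaton [M25], which has no suboptimal local maxima. Other decentralised rules can select global optima [B93, MYP14], but they are not gradient schemes.

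The rounding used here is the upwind Markov chain approximation of [KD92], applied to the sampled gradient term. Related lattice schemes appear in [ZWD22, D25]. In those works the lattice chain approximates a diffusion, and rounding is a source of error. The scaling argument below follows the idea that a random walk perturbed near a hyperplane behaves like skew Brownian motion [HS81, BPP21]. Here many such hyperplanes intersect. The new observation is that, after rounding, all their transmission odds are ratios of the single function (1.1).

## 2 NOTATION:

The network contains $N$ PLAs, each with $m\ge2$ actions. Context vectors are i.i.d. After averaging over the context, the law of the Scalar Reinforcement Signal (SRS) $r$ depends only on the joint action $a\in\{1,\dots,m\}^N$. The connections between units enter only through these laws. It is assumed that $0\le r\le1$. Put
$$f(a)=E[r\mid a],\qquad f^*=\max_a f(a).$$

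The $i$th PLA has internal state $u_i\in\mathbb R^m$. The PLAs choose their actions $\alpha_i$ independently, with
$$\mathrm{Prob}\{\alpha_i=j\}=g_{ij}=e^{u_{ij}}\Big/\sum_l e^{u_{il}}.\tag{2.1}$$
The gradient term is
$$G_{ij}=r\,(1\{\alpha_i=j\}-g_{ij}).\tag{2.2}$$
With the quadratic penalty used in its simulations, the algorithm of [PT92] is
$$u_{ij}\leftarrow u_{ij}+bG_{ij}+b\,h'(u_{ij})+\sqrt b\,s_{ij},\qquad h(x)=-K\big((|x|-L)^+\big)^2,\tag{2.3}$$
where the $s_{ij}$ are bounded and i.i.d., with mean zero and variance $\sigma^2$. Here $x^\pm=\max(\pm x,0)$.

Let $\gamma_i$ be the difference between the two largest components of $u_i$, and let $\gamma=\min_i\gamma_i$. Expectation given the state is written $E_u$. From (2.1) and (2.2),
$$\sum_jG_{ij}=0,\qquad \sum_j|G_{ij}|\le2,\qquad |E_uG_{ij}|\le g_{ij},\qquad E_u|G_{ij}|\le 2me^{-\gamma}.\tag{2.4}$$
Positive constants $c,C$, and those implied by $O(\cdot)$, never depend on $L$ or $u$. The logistic function is $g(z)=1/(1+e^{-z})$.

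## 3 ALGORITHM AND ANALYSIS:

Given $b,\sigma>0$, choose a spacing $\delta>0$ such that
$$2b/\delta+mb\sigma^2/\delta^2<1.\tag{3.1}$$
Let $L$ be a multiple of $\delta$, and let each $u_{ij}$ lie in $\delta\mathbb Z\cap[-L,L]$. After receiving the SRS, each PLA uses its own random numbers to propose at most one of the $2m$ moves
$$u_{ij}\to u_{ij}\pm\delta\quad\text{with probability}\quad \frac b\delta\,G_{ij}^{\pm}+\frac{b\sigma^2}{2\delta^2}.\tag{3.2}$$
The move is made unless it would leave $[-L,L]$.

By (2.4) and (3.1), the probabilities sum to less than one. The first term rounds $bG_{ij}$ without bias. The second gives a symmetric perturbation of variance $b\sigma^2$, as in (2.3). A PLA uses only its own state, its own action and the SRS.

**Theorem 3.1:** *Consider any network as in Section 2 and any $b,\sigma,\delta>0$ satisfying (3.1). Under algorithm (3.2), from any initial state,*
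$$\lim_{L\to\infty}\lim_{k\to\infty}\mathrm{Prob}\{\alpha(k)=a\}=\frac{\Phi(f(a))}{\sum_{a'}\Phi(f(a'))}.\tag{3.3}$$
*If $\sigma^2<\delta/2$, then*
$$\lim_{L\to\infty}\lim_{k\to\infty}E\,r(k)\ \ge\ f^*-\frac{2\delta N\ln m}{\ln(\delta/(2\sigma^2))}.\tag{3.4}$$

**Comment:** For any fixed $b$ and $\delta>2b$, condition (3.1) holds for small $\sigma$, and the right side of (3.4) tends to $f^*$ as $\sigma\to0$. The law (3.3) involves neither $b$ nor any feature of the SRS other than its mean. As $\delta\to0$, a Riemann sum gives $\Phi(d)\to\exp(2d/\sigma^2)$, the Gibbs weight of the Langevin equation.

The proof uses a general result that will also be applied to (2.3). Consider Markov chains indexed by $L$, with one step written as $u\to u+\xi+\eta$. Here $\xi$ is the free move and $\eta$ is the correction due to the bound. Actions are drawn by (2.1). The following conditions are imposed.

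**(A1)** $|\xi|,|\eta|\le C$ and $|u_{ij}|\le L+C$. Also $\eta_{ij}u_{ij}\le0$, and $\eta_{ij}=0$ if $|u_{ij}|<L$.

**(A2)** $\sum_jE_u\xi_{ij}=0$ and $|E_u\xi_{ij}|\le bg_{ij}$. Also $E_u[\xi_i\xi_i^t]\succeq b\sigma^2I$ and $E_u[\xi\xi^t]=b\sigma^2I+O(e^{-\gamma})$.

**(A3)** For every $R$ there are $T$ and $c$ such that, for all large $L$, every $i$ and every initial state, $\gamma_i$ reaches $[R,\infty)$ within $T$ steps with probability at least $c$.

**(A4)** There are weights $w(a)>0$ with the following property. Let $a,a'$ differ only in that PLA $i$ plays $j$ in $a$ and $l$ in $a'$. Put $z=u_{ij}-u_{il}$. Then there is a locally bounded function $\psi$ on the possible values of $z$, independent of $L$, such that

i) $\psi(z)-z/w(a)$ has a finite limit as $z\to\infty$, and $\psi(z)-z/w(a')$ has one as $z\to-\infty$;

ii) $E_u\psi(z+\xi_{ij}-\xi_{il})-\psi(z)=O(\mathrm{Prob}_u\{\alpha\notin\{a,a'\}\})$.

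**Theorem 3.2:** *Under (A1)–(A4), for any choice of stationary laws, $\mathrm{Prob}\{\alpha=a\}\to w(a)/\sum_{a'}w(a')$ as $L\to\infty$.*

In the next two proofs, $u$ has a stationary law. The first task is to show that a PLA is seldom undecided between actions.

**Lemma 3.3:** *Under (A1)–(A3), $E|\eta|=O(1/L)$, and $\gamma\to\infty$ in probability as $L\to\infty$.*

**Proof:** By (A2),
$$E_u[u_i\cdot\xi_i]=\sum_j\big(u_{ij}-\max_l u_{il}\big)E_u\xi_{ij}.$$
This is bounded, because $g_{ij}\le\exp(u_{ij}-\max_lu_{il})$. By (A1), $u\cdot\eta\le-L|\eta|$. Stationarity of $|u|^2$ therefore gives $E|\eta|=O(1/L)$.

Now fix a PLA and drop its index from $u$ and $\xi$. For a nonempty set $B$ of actions, let $\bar u_B$ and $\bar\xi_B$ denote averages over $B$. With constants $J$ and $R\ge2m$ to be chosen, define
$$\Psi_B(u)=\bar u_B+R|B|+\sum_{l\notin B}\min\big(1,Je^{u_l-\bar u_B}\big),\qquad \Psi=\max_B\Psi_B.$$
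Let $B$ attain the maximum at $u$. For $l\notin B$, comparison with $B\cup\{l\}$ gives
$$(\bar u_B-u_l)/(|B|+1)\ge R-m,$$
and so $\bar u_B-u_l\ge R$. Hence
$$S(u):=\sum_{l\notin B}e^{u_l-\bar u_B}\le me^{-R}.$$

By (A2), $|E_u\bar\xi_B|\le bS$, and $|E_u\xi_l|\le bS$ for $l\notin B$. The variable $X=\xi_l-\bar\xi_B$ is bounded, so $e^X\ge1+X+cX^2$. Also $E_uX^2\ge b\sigma^2$. Thus there is $c_1>0$ such that $E_ue^X\ge1+c_1$ whenever $R$ is large.

Take $J=(1+b)/c_1$. Enlarge $R$ so that the truncation in $\Psi_B$ is inactive at both $u$ and $u+\xi$. Then
$$E_u\Psi(u+\xi)-\Psi(u)\ \ge\ E_u\Psi_B(u+\xi)-\Psi_B(u)\ \ge\ -bS+Jc_1S=S.$$
Since $\Psi$ is Lipschitz, stationarity gives $ES\le C\,E|\eta|=O(1/L)$.

If $\gamma_i>2m(R+1)$, the maximising set consists of the leading action alone, and then $S\ge e^{-\gamma_i}$. So for each fixed $R'>2m(R+1)$, the set $\{R'\le\gamma_i\le R'+C\}$ has probability $O(1/L)$. Take $C$ to bound the change of $\gamma_i$ in one step. By (A3), from any state with $\gamma_i\le R'$ this set is entered within $T$ steps with probability at least $c$. Stationarity now gives $\mathrm{Prob}\{\gamma_i\le R'\}=O(1/L)$. ∎

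**Proof of Theorem 3.2:** Let $\nu$ be a weak limit, along a subsequence, of the law of $x=u/L$. It is carried by $Q=[-1,1]^{Nm}$. Let $Q_a$ be the cell of $Q$ in which $x_{ia_i}$ is the strictly largest component of $x_i$ for every $i$. Put $w(x)=w(a)$ on $Q_a$. It will be shown that $\nu$ has density proportional to $w$.

*Step 1: Test functions.* Call a smooth function $\varphi$ on $\mathbb R^{Nm}$ admissible if

- $\partial_{ij}\varphi=0$ wherever $x_{ij}=\pm1$, and
- $\partial_{ij}\varphi=\partial_{il}\varphi$ wherever $x_{ij}=x_{il}$ are both largest in $x_i$.

Write $D$ for the increment in one step. For admissible $\varphi$, evaluated at $u/L$,
$$L^2E_uD\varphi=\tfrac12b\sigma^2\Delta\varphi(x)+O\big(e^{-\gamma/2}+E_u|\eta|+1/L\big).\tag{3.5}$$

To see this, use Taylor's formula. If $l$ is the leading action of PLA $i$, its first order term in $\xi$ is
$$L\sum_{j\ne l}(\partial_{ij}\varphi-\partial_{il}\varphi)E_u\xi_{ij}=O\Big(\sum_{j\ne l}(u_{il}-u_{ij})e^{u_{ij}-u_{il}}\Big)=O(e^{-\gamma/2}).$$
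Where $\eta_{ij}\neq0$, admissibility and (A1) give $L\partial_{ij}\varphi=O(1)$, so all terms containing $\eta$ are $O(|\eta|)$. The second order term in $\xi$ is given by (A2), and the remainder is $O(1/L)$.

By stationarity and Lemma 3.3,
$$\int\Delta\varphi\,d\nu=0\quad\text{for every admissible }\varphi.\tag{3.6}$$

*Step 2: A bounded density.* Take a product $\prod_{i,j}\cos(\pi k_{ij}(x_{ij}+1)/2)$ with nonnegative integers $k_{ij}$, not all zero. Average it over the permutations of the components within each PLA. The result is admissible, and $\Delta$ multiplies it by a nonzero constant. By (3.6), its integral is zero.

Thus the average of $\nu$ over these permutations has the same cosine coefficients as the uniform law on $Q$, and so equals it. In particular, $\nu$ has a bounded density $\rho$. Put $q=\rho/w$.

*Step 3: Local equations.* Consider the hyperplanes $x_{ij}=x_{il}$ and $x_{ij}=\pm1$. Let $\Gamma$ be the set of points lying on two or more of them. Around a point of $Q\setminus\Gamma$, take a ball whose closure meets none of these hyperplanes, except possibly one through its centre. There are three cases.

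If the ball lies inside a cell, every test function supported in it is admissible. By Weyl's lemma, $\rho$ is harmonic there.

If the centre lies on a face of $Q$, test functions that are even across the face are admissible. The even extension of $\rho$ is then harmonic. So $\rho$ is smooth up to the face and has zero normal derivative.

Otherwise, the centre lies on the wall $y:=x_{ij}-x_{il}=0$ between two cells $Q_a$ and $Q_{a'}$. Let $\tau$ interchange $x_{ij}$ and $x_{il}$. Every $\tau$-even test function $\varphi$ supported in the ball is admissible. Hence $H_1=\rho+\rho\circ\tau$ is harmonic in the ball.

For such a $\varphi$, and $\psi$ from (A4), stationarity of $\psi(z)\varphi(u/L)$ gives
$$0=E\big[L\varphi\,D\psi\big]+E\big[(\psi/L)\,L^2D\varphi\big]+E\big[D\psi\cdot L\,D\varphi\big].\tag{3.7}$$
Only states with $x$ within $O(1/L)$ of the support of $\varphi$ contribute. At these states, for large $L$, we have $\eta=0$, $|z|\ge\gamma$ and $\mathrm{Prob}_u\{\alpha\notin\{a,a'\}\}=O(e^{-cL})$.

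The first term of (3.7) tends to zero by (A4). In the second, $\psi(z)/L-y/w(x)\to0$ uniformly, and (3.5) applies. In the third, $L\,D\varphi=\nabla\varphi\cdot\xi+O(1/L)$. Also $D\psi$ is bounded, and equals $(\xi_{ij}-\xi_{il})/w(x)+o(1)$ as $|z|\to\infty$. The wall has $\nu$-measure zero, so (A2) and Lemma 3.3 give
$$0=\int q\,(y\Delta\varphi+2\nabla y\cdot\nabla\varphi)\,dx=\int q\,\Delta(y\varphi)\,dx.$$
Every $\tau$-odd test function has the form $y\varphi$. Hence $H_2=q-q\circ\tau$ is harmonic in the ball.

Solving for $q$ gives
$$q=\frac{H_1+w(a')H_2}{w(a)+w(a')}\ \text{ on }Q_a,\qquad q=\frac{H_1+w(a)H_2}{w(a)+w(a')}\ \text{ on }Q_{a'}.$$
Here $H_1$ is even and $H_2$ is odd. Therefore $q$ is smooth up to the wall from each side, and both $q$ and the normal component of $w\nabla q$ are continuous across it.

*Step 4: Removing $\Gamma$.* Let $\chi$ be Lipschitz and vanish near $\Gamma$. Integrate by parts in each cell. By Step 3 the boundary terms vanish or cancel, so $\int_Q w\nabla q\cdot\nabla(\chi^2q)=0$. The Cauchy–Schwarz inequality gives
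$$\int_Q w\chi^2|\nabla q|^2\le4\int_Q wq^2|\nabla\chi|^2.$$
Let $\chi$ rise from 0 to 1, linearly in the logarithm of the distance to $\Gamma$, between distances $s^2$ and $s$. The function $q$ is bounded, and $\Gamma$ is a finite union of affine sets of codimension two. So the right side is $O(1/\ln(1/s))$.

Letting $s\to0$ shows that $\nabla q=0$. Since $Q\setminus\Gamma$ is connected, $q$ is constant. The cells have equal volume, so $\nu(Q_a)$ is proportional to $w(a)$, whichever subsequence was taken. By Lemma 3.3, all PLAs play their leading actions with probability tending to one. The theorem follows. ∎

**Proof of Theorem 3.1:** By (3.1), each PLA can stay in place or make any permitted move, whatever the others do. The chain is thus finite, irreducible and aperiodic, and converges to its stationary law.

Let $\xi$ be the proposed move, and let $\eta$ cancel any component that would leave $[-L,L]$. Then (A1) holds. Given $\alpha$ and $r$, the $\xi_i$ are independent, with mean $bG_i$ and diagonal second moment matrix with entries $b\sigma^2+b\delta|G_{ij}|$. So (A2) follows from (2.4).

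For (A3), let the PLA propose $\lceil R/\delta\rceil$ upward moves of its leading component, and as many downward moves of each other component. This has probability at least a constant. It produces $\gamma_i\ge R$ whenever $2L\ge R$.

It remains to verify (A4). Since a PLA makes at most one move, the proposed change of $z=u_{ij}-u_{il}$ is $0$ or $\pm\delta$. Up to errors $O(\mathrm{Prob}_u\{\alpha\notin\{a,a'\}\})$,
$$E_uG_{ij}^+=E_uG_{il}^-=g(z)(1-g(z))f(a),\qquad E_uG_{ij}^-=E_uG_{il}^+=g(z)(1-g(z))f(a').$$
Put
$$t(z)=\frac{2\delta}{\sigma^2}\,g(z)(1-g(z))=\frac{\delta}{2\sigma^2\cosh^2(z/2)}.$$
Up to the same errors, the changes $+\delta$ and $-\delta$ have probabilities
$$\frac{b\sigma^2}{\delta^2}\big(1+t(z)f(a)\big)\qquad\text{and}\qquad\frac{b\sigma^2}{\delta^2}\big(1+t(z)f(a')\big).\tag{3.8}$$
The first involves only $a$ and the second only $a'$. This is what the rounding achieves.

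Define $\psi$ on $\delta\mathbb Z$ by $\psi(0)=0$ and $\psi(z+\delta)-\psi(z)=\delta/W(z)$, where
$$W(z)=\prod_{y\le z}\big(1+t(y)f(a)\big)\prod_{y>z}\big(1+t(y)f(a')\big)$$
and $y$ runs over $\delta\mathbb Z$. Then
$$\frac{1+t(z)f(a)}{W(z)}=\frac{1+t(z)f(a')}{W(z-\delta)},$$
so $\psi$ has zero drift under (3.8). Further, $W(z)$ tends exponentially fast to $\Phi(f(a))$ as $z\to\infty$, and to $\Phi(f(a'))$ as $z\to-\infty$. Hence (A4) holds with $w(a)=\Phi(f(a))$, and Theorem 3.2 gives (3.3).

For (3.4), put $\beta=(2\delta)^{-1}\ln(\delta/(2\sigma^2))$. Then $t(z)\ge1$ for $|z|\le2\delta\beta$, and this interval contains at least $2\beta$ lattice points. For $0\le d\le1$ it follows that
$$(\ln\Phi)'(d)=\sum_z\frac{t(z)}{1+t(z)d}\ge\beta.$$
The law $\mu$ in (3.3) therefore satisfies $\beta(f^*-f(a))\le-\ln\mu(a)$. Averaging under $\mu$, whose entropy is at most $N\ln m$, gives (3.4). ∎

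## 4 AN EXAMPLE WITHOUT ROUNDING:

The network is a single unit made of three PLAs with two actions each. Its output is the number $n$ of PLAs that choose action 1. The SRS is 1 with probability $d_n$ and is 0 otherwise. For $0<\varepsilon<1/2$, take
$$(d_0,d_1,d_2,d_3)=\big(\varepsilon,\ 0,\ (\varepsilon/150)^2,\ 1-\varepsilon\big).\tag{4.1}$$
The global maximum is at $n=3$, and $n=0$ is a local maximum.

**Theorem 4.1:** *Run algorithm (2.3) on (4.1), with $s_{ij}$ uniform on $[-\sqrt3\sigma,\sqrt3\sigma]$ and any fixed $b,K>0$ such that $2Kb\le1$. For all sufficiently small $\sigma$, the stationary law of the joint action has a limit as $L\to\infty$, for any choice of stationary laws of the state. As $\sigma\to0$, this limit concentrates on $n=0$. In particular, the expected SRS tends to $\varepsilon$.*

Consider first one PLA whose two actions succeed with probabilities $p$ and $p'$, where $0\le p'<p<1$. Without the restoring term, the difference of its components moves by $z\to z+Y+\zeta$, where
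$$Y=\begin{cases}2b(1-g(z))&\text{with probability }p\,g(z),\\-2b\,g(z)&\text{with probability }p'(1-g(z)),\\0&\text{otherwise.}\end{cases}\tag{4.2}$$
The independent perturbation $\zeta$ has the triangular density on $[-\kappa,\kappa]$, where $\kappa=2\sqrt{3b}\,\sigma$. Its variance is $\kappa^2/6$.

Let $P$ be the transition operator of this walk, and $P_0$ that of $z\to z+\zeta$. Note that
$$EY\ge0,\qquad E|Y|\le4be^{-|z|},\qquad \mathrm{Prob}\{Y=0\}\ge1-p.$$
The last bound implies that the walk leaves every bounded interval almost surely.

**Lemma 4.2:** *There are a continuous $\psi$ with $P\psi=\psi$ and constants $c_-\ge c_+\ge0$, with $c_++c_-=2$, such that $\psi(z)-c_\pm z$ has a finite limit as $z\to\pm\infty$. Put $\Omega(p,p')=c_-/c_+\in[1,\infty]$.*

*Suppose $U$ is continuous and $U(z)=-\lambda_\pm z+O(1)$ as $z\to\pm\infty$, with $\lambda_\pm>0$. If $PU\ge U$, then $\Omega\le\lambda_-/\lambda_+$. If $PU\le U$, then $\Omega\ge\lambda_-/\lambda_+$.*

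**Proof:** Let $\mathcal X$ be the Banach space of continuous $v$ with $\|v\|=\sup e^{|z|/2}|v(z)|<\infty$. The characteristic function of $\zeta$ is $\phi(t)=(\sin(\kappa t/2)/(\kappa t/2))^2$. The function
$$\frac{\phi(t)}{\phi(t)-1}+\frac{12}{\kappa^2t^2}$$
is bounded, and is $O(t^{-2})$ at infinity. Its inverse Fourier transform $k_0$ is therefore continuous and vanishes at infinity.

For $v\in\mathcal X$ define
$$Av=6\kappa^{-2}\,|\cdot|*v-v+k_0*v.$$
Taking Fourier transforms shows that $(P_0-I)Av=v$. Also $|Av(z)|\le C\|v\|(1+|z|)$, and
$$Av(z)=\pm6\kappa^{-2}\int(z-y)v(y)\,dy+o(1)\qquad(z\to\pm\infty).\tag{4.3}$$

The transition densities of $P$ and $P_0$ have bounded range, are Lipschitz in the starting point, and differ by $O(e^{-|z|})$. By the Arzelà–Ascoli theorem, $T=(P-P_0)A$ is compact on $\mathcal X$.

Next, $I+T$ is injective. Suppose $(I+T)v=0$, so that $PAv=Av$. By (4.3), after a change of sign, $Av$ is bounded above. For large $|z|$, the function $\sqrt{|z|}$ has drift at most $-c|z|^{-3/2}+Ce^{-|z|}<0$. So the walk enters some fixed compact interval almost surely. By optional stopping, $Av$ attains its supremum in that interval. Since $Y=0$ has positive probability, every point within $\kappa$ of a maximiser is a maximiser. Hence $Av$ is constant and $v=0$.

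By the Fredholm alternative, there is $v\in\mathcal X$ with $(I+T)v=-EY$, where $EY$ is regarded as a function of $z$. Then $\psi(z)=z+Av(z)$ satisfies $P\psi=\psi$. By (4.3) it has the stated form, with $c_++c_-=2$.

Let $\pi_R$ be the probability that the walk started at 0 leaves $[-R,R]$ on the right. Optional stopping gives
$$R\big(c_+\pi_R-c_-(1-\pi_R)\big)=O(1).$$
Thus $\pi_R\to c_-/2$ and $1-\pi_R\to c_+/2$, and both constants are nonnegative. If $PU\ge U$, optional stopping also gives
$$U(0)\le R\big(\lambda_-(1-\pi_R)-\lambda_+\pi_R\big)+O(1),$$
so $\lambda_+c_-\le\lambda_-c_+$. The inequality is reversed if $PU\le U$. The choice $U(z)=-z$ gives $c_-\ge c_+$. ∎

**Lemma 4.3:** *Fix $b,p,p'$ and put $\Lambda=\kappa^{-1}\ln(1/\kappa)$. As $\sigma\to0$:*

*i) $\ln\Omega(p,0)\ge p\Lambda/4$ for all sufficiently small $\sigma$;*

*ii) $\ln\Omega(p,0)\le(30\sqrt p+o(1))\Lambda$ if $p\le1/2$;*

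*iii) $\ln\Omega(p,p')=O(\ln(1/\kappa))$ if $p'>0$.*

**Proof:** In this proof constants are also independent of $\sigma$.

For (i), put $\theta=p/(2\kappa)$ and $\ell=\frac12\ln(1/\kappa)$. Let $U'(z)=-e^{-\theta(z-1)}$ on $[1,1+\ell]$, and extend $U'$ continuously by constants on both sides. Since $p'=0$, we have $Y\ge0$. As $U$ is decreasing, $PU\le P_0U=U$ outside $[0,\ell+2]$.

For $z\in[0,\ell+2]$, Taylor's formula gives
$$P_0U(z)-U(z)\le\frac{\kappa^2}{12}\,\theta e^{\theta\kappa}|U'(z)|\le\frac{e^{1/2}}{24}\,p\kappa\,|U'(z)|.$$
At these points, with probability at least $p/2$, we have $Y\ge be^{-2}\sqrt\kappa\ge\kappa$. Hence
$$P_0U(z)-PU(z)\ge\frac p2\,\kappa e^{-2\theta\kappa}|U'(z)|\ge\frac1{2e}\,p\kappa\,|U'(z)|.$$
So $PU\le U$ everywhere, and Lemma 4.2 gives $\ln\Omega\ge\theta\ell=p\Lambda/4$.

For (ii) and (iii), first choose $\theta$ so that
$$Ee^{-\theta\zeta}\,Ee^{-\theta Y}\ge1\quad\text{for every }z.\tag{4.4}$$
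In (ii), take $\theta=5\sqrt p/\kappa$. The left side is then at least $(1+\theta^2\kappa^2/12)(1-p)\ge(1+2p)(1-p)\ge1$.

In (iii), take $\theta=4/(bp')$. The first factor is at least one, and with $g=g(z)$,
$$Ee^{-\theta Y}-1=p'(1-g)\big(e^{2b\theta g}-1\big)-pg\big(1-e^{-2b\theta(1-g)}\big).$$
If $g\le1/2$, the first product is at least $4g$ and the second is at most $g$. If $g\ge1/2$, the first is at least $p'(1-g)(b\theta)^2/2=2b\theta(1-g)$, which bounds the second. This proves (4.4). In both cases, $\theta\ge c$ and $\theta\kappa\le5$ for small $\sigma$.

Put $M=3\ln(1/\kappa)$ and define a convex function $U$ by
$$U'(z)=-\exp\Big(-\theta\int_0^z\min\big(1,e^{M-|y|}\big)\,dy\Big).$$
On $[-M,M]$ it equals $e^{-\theta z}/\theta$ plus a constant. By (4.4), $PU(z)\ge U(z)$ for $|z|\le M-2b-1$.

For any other $z$, we have $U''\ge c\,e^{M-|z|}|U'(z)|$ throughout $[z-\kappa,z+\kappa]$. Convexity then gives
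$$\begin{aligned}PU(z)-U(z)&\ge U'(z)\,EY+(1-p)\big(P_0U(z)-U(z)\big)\\&\ge e^{-|z|}|U'(z)|\,\big(c\kappa^2e^M-4b\big).\end{aligned}$$
This is positive for small $\sigma$, since $\kappa^2e^M=1/\kappa$. Lemma 4.2 yields $\ln\Omega\le2\theta(M+1)$, which proves (ii) and (iii). ∎

**Proof of Theorem 4.1:** Put $\xi=bG+\sqrt b\,s$ and $\eta_{ij}=bh'(u_{ij})$. In one step, the excess $(|u_{ij}|-L)^+$ is multiplied by $1-2Kb$ and then increased by at most $b+\kappa/2$. Hence the box
$$|u_{ij}|\le L+(b+\kappa/2)/(2Kb)$$
is invariant and carries every stationary law. A stationary law exists because the chain is Feller. This gives (A1), and (A2) follows from (2.4).

For (A3), suppose that $u_{i1}\ge u_{i2}$. At each step, with probability at least $\varepsilon/16$, we have $r=0$, $\sqrt b\,s_{i1}\ge\kappa/4$ and $\sqrt b\,s_{i2}\le-\kappa/4$. Also
$$\min(x,L)\le x+bh'(x)\le\max(x,-L).$$
So $T$ such steps in succession give $\gamma_i\ge\min(T\kappa/4-C,\,2L)$.

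Give each joint action with output $n$ the weight $w_n$, where
$$w_0=\Omega(d_0,0),\qquad w_1=1,\qquad w_2=\Omega(d_2,0),\qquad w_3=w_2\,\Omega(d_3,d_2).$$
By Lemma 4.3, these are finite for small $\sigma$.

Let $a,a'$ differ in one PLA, with $f(a)>f(a')$. Their outputs are consecutive, so $w(a)/w(a')=\Omega(f(a),f(a'))$. Conditional on the other two PLAs playing as in $a$, the free move of $z$ is the walk (4.2) with $p=f(a)$ and $p'=f(a')$. The function $\psi$ of Lemma 4.2 has bounded increments over bounded distances. A positive multiple of it therefore satisfies (A4). For the reversed pair, use $-\psi(-z)$.

Theorem 3.2 now shows that the limiting law is proportional to these weights. By Lemma 4.3,
$$\ln w_0\ge\varepsilon\Lambda/4,\qquad 0=\ln w_1\le\ln w_2\le\ln w_3\le(\varepsilon/5+o(1))\Lambda.$$
Since $\Lambda\to\infty$, the weight $w_0$ dominates the other seven. ∎

**Comment:** In (2.3), an action that is never rewarded can be approached only through the injected noise. Between two actions that are both sometimes rewarded, the gradient noise carries the state either way. The outcome in (4.1) is therefore decided by the two values next to the zero, and not by the heights of the two maxima. This does not contradict [PT92], where $b\to0$ comes first. By Theorem 3.1, the rounded algorithm earns $1-\varepsilon$ on this example in the same limits.

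## 5 CONCLUSIONS:

A vanishing step size is not needed for a network of PLAs to be nearly globally optimal, provided the update is rounded as in (3.2). The rounded algorithm is decentralised, has the same mean gradient step as the original, and has the explicit limiting law (3.3). The original algorithm can fail at every fixed step size.

The results are asymptotic in $L$, and $L$ is taken large before $\sigma$ is taken small. No bound has been proved on the size of $L$ required, or on the time needed to approach stationarity.
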